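\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Avg}{\operatorname{Avg}_\Omega}

\title{A Short Proof of Universal Approximation\\ for Metaplectic Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Abdeljawad and Rezoug that metaplectic
neural operators, for any fixed free symplectic matrix, approximate continuous
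operators from $C^s$ to $C^r$ and from $H^s$ to $H^r$ uniformly on compact sets.
Chirp-weighted averages of single neurons separate inputs, so by the
Stone--Weierstrass theorem the target is close to a polynomial in finitely many
such averages and the output position. One finite-difference formula turns this
polynomial into a network. No universal approximation theorem, for operators or
for finite-dimensional networks, is used. As in the original result, there is
one hidden operator layer, with one branch and one prescribed symbol atom. The
argument also removes the $L^\infty$ hypothesis in the Sobolev setting, and it
needs only shallow pointwise networks, a constant bias, and the spatial
coordinates as positional features.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A neural operator represents a map between spaces of functions on a domain
$\Omega\subset\R^d$ by composing a pointwise lifting $\mathcal R$, hidden layers
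containing a linear nonlocal branch, and a pointwise projection
$\mathcal Q$~\cite{KovachkiEtAl}. With a single hidden layer it reads
$$
\mathcal N=\mathcal Q\circ\mathcal L\circ\mathcal R,
\qquad
\mathcal L(v)=\sigma(Wv+b+\mathcal Kv).
$$
In the metaplectic neural operator (MpNO) of Abdeljawad and
Rezoug~\cite{AR}, the branch $\mathcal K$ is a multiplier for the metaplectic
transform of a free symplectic matrix $S$. The Fourier transform and the
nondegenerate fractional Fourier transforms are special cases.

The main result of that paper~\cite[Theorem~3.1]{AR} concerns a bounded
Lipschitz domain and a smooth, Lipschitz, nonpolynomial activation. It states
that, for each fixed $S$, MpNOs approximate any continuous operator
$\mathcal G:C^s\to C^r$ or $\mathcal G:H^s\to H^r$ in the output norm, uniformly
on a compact set $K$. In the Sobolev case $K$ is assumed to be bounded in
$L^\infty$. The approximants have one hidden layer. Its only branch is a scalar
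multiple of a multiplier that depends on $(S,\Omega)$ alone and acts as
$$
v\longmapsto\overline\gamma\,\Avg(\gamma v),
\qquad
\Avg(v)=\frac1{|\Omega|}\int_\Omega v(y)\,dy,
$$
where $\gamma$ is the quadratic chirp of $S$.

Theorem~\ref{thm:main} below recovers all of these conclusions, without the
$L^\infty$ assumption. Its proof rests on two observations. First, the lifting
does not have to approximate anything. It only has to distinguish inputs, and
the averages
$$
\Avg\bigl(y\mapsto\gamma(y)\,\sigma(w\cdot a(y)+\xi\cdot y+t)\bigr)
$$
already do so, because their derivatives in the weights give all moments of
$\gamma a$. In particular, the chirp inside the average need not be cancelled.
The Stone--Weierstrass theorem then approximates $\mathcal G(a)(x)$ by a
polynomial in $x$ and finitely many of these averages. Second, polynomials act
continuously on $C^r$ by the Leibniz rule. All that remains is to imitate
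products by finite differences of $\sigma$. The first-order difference carries
the averages through the hidden layer, and differences of arbitrary order give
the projection.

\subsection{Related work}

Universality for operators goes back to Chen and Chen~\cite{ChenChen}; for
Fourier neural operators see~\cite{KLM}. The closest results are
those of~\cite{AR} and the averaging neural operator theorem of Lanthaler, Li
and Stuart~\cite{LLS}. The proof in~\cite{AR} starts from a normal form extracted
from the proof in~\cite{LLS}, which uses boundary-adapted mollification to
reduce the target to functionals on $L^1$ and then approximates those
functionals by networks. To realize the normal form, \cite{AR} encodes a chirped
feature map within the range of $\sigma$, cancels the resulting offset by a
spatial bias, and inverts $\sigma$ locally. The errors are controlled by $C^r$
stability estimates for compositions and by the network approximation theorems
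of~\cite{Leshno,Li}. None of these steps is needed here. From~\cite{AR} we take
the architecture, the symbol atom and its averaging identity, which we reprove.
We also follow~\cite{AR} in running the hidden layer at small amplitude and
removing the outer chirp in the projection.

The tools that replace these steps are known. Applying Stone--Weierstrass to
sums of products of neurons is a method of Hornik, Stinchcombe and
White~\cite{HSW}; for infinite-dimensional inputs see~\cite{Stinchcombe,CST}.
Pevn\'y and Kova\v r\'ik~\cite{PK} treat networks on probability measures by
passing first to polynomials in averaged features and then to a network, which
is also our scheme. Koren and Lanthaler~\cite{KL} prove universality of
convolutional neural operators by Stone--Weierstrass on the product of the input
set and the spatial domain. Uniform density on that product does not control
spatial derivatives, so we apply the theorem on $K$ alone. Producing monomials
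by differentiating a neuron in its weights is standard~\cite{Leshno,Pinkus}.
Lemma~\ref{lem:products} is a version of the product gate with $2^n$ neurons
in~\cite{LTR}, and finite-difference approximations of monomials and of the
identity in derivative norms appear in~\cite{GR}. For operators between $L^1$
spaces, unbounded inputs are handled in~\cite{TCBN} by first approximating $K$ by
a set bounded in $L^\infty$. What we add is the observation that these tools,
together with the moment argument of Lemma~\ref{lem:separation}, prove the
metaplectic theorem directly.

\subsection{Organization of the paper}

Section~\ref{sec:preliminaries} recalls the architecture and proves the four
short statements that we use. Section~\ref{sec:main} contains the theorem and
its proof.

\section{Preliminaries and metaplectic neural operators}\label{sec:preliminaries}

We fix $d,d_a,d_u\in\N$, integers $s,r\ge0$, and a nonempty bounded Lipschitz
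domain $\Omega\subset\R^d$. We identify $\C^m$ with $\R^{2m}$ through
$z\mapsto(\operatorname{Re}z,\operatorname{Im}z)$, and write
$\mathbf 1=(1,\dots,1)\in\R^{2m}$.

\subsection{Function spaces and polynomial approximation}

The space $C^r(\overline\Omega)$ consists of the functions in $C^r(\Omega)$ whose
derivatives of order at most $r$ extend continuously to $\overline\Omega$. Its
norm is $\max_{|\alpha|\le r}\sup|\partial^\alpha u|$. With $H^r(\Omega)$ the
usual Sobolev space, the inclusions
$C^r(\overline\Omega)\subset H^r(\Omega)\subset L^2(\Omega)$ are continuous and
injective.

We use the Stone--Weierstrass theorem in the following
form~\cite[Theorem~7.32]{Rudin}: \emph{if $K$ is a compact metric space, every
subalgebra of $C(K;\R)$ that contains the constants and separates points is
uniformly dense.} The next fact is also classical. We include the usual proof
(compare~\cite[Chapter~3]{AF}), which is the only place where the regularity of
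$\partial\Omega$ enters.

\begin{lemma}[Density of polynomials]\label{lem:polynomials}
Polynomials are dense in $C^r(\overline\Omega)$ and in $H^r(\Omega)$.
\end{lemma}

\begin{proof}
Each point of $\overline\Omega$ has an open neighborhood $U$ for which some closed
ball $Z$ satisfies $x+\tau Z\subset\Omega$ for all $x\in U\cap\Omega$ and
$0<\tau\le1$. At a boundary point, take for $Z$ a small ball in a cone above the
Lipschitz graph. By a smooth partition of unity, we may assume that the given
function $u$ vanishes outside a compact subset of one such $U$. Extend $u$ by
zero and set $u_\tau(x)=\int u(x+\tau z)\phi(z)\,dz$, where $\phi$ is smooth,
supported in $Z$ and of integral one. For small $\tau$ we have
$u_\tau\in C_c^\infty(U)$, and on $U\cap\Omega$ derivatives of order at most $r$
pass under the integral. Hence $u_\tau\to u$ as $\tau\to0$, by uniform
continuity in the case of $C^r$ and by $L^2$ continuity of translations in the
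case of $H^r$. Finally, $u_\tau$ is the $C^r$ limit of its Gaussian
mollifications. These are entire functions, so they are limits in
$C^r(\overline\Omega)$ of their Taylor polynomials.
\end{proof}

\subsection{Metaplectic multipliers and the averaging branch}

Let $S=\bigl(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\bigr)
\in\operatorname{Sp}(2d,\R)$ be \emph{free}, that is, $\det B\ne0$. With
$\mathscr Ff(\xi)=\int e^{-2\pi ix\cdot\xi}f(x)\,dx$, its chirp and its metaplectic
transform~\cite{Folland,AR} are
\begin{equation}\label{eq:transform}
\gamma(x)=e^{\pi ix\cdot B^{-1}Ax},
\qquad
\widehat Sf(\eta)
=|\det B|^{-1/2}\,e^{\pi i\eta\cdot DB^{-1}\eta}\,
\mathscr F(\gamma f)(B^{-1}\eta).
\end{equation}
The operator $\widehat S$ is unitary on $L^2(\R^d)$ and acts on vectors
componentwise. A bounded measurable matrix-valued symbol $P$ defines the
\emph{branch}
$$
\mathcal K_Pv=\bigl(\widehat S^{-1}(P\,\widehat S\mathsf Ev)\bigr)\big|_\Omega,
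\qquad v\in L^2(\Omega;\C^m),
$$
where $\mathsf E$ is extension by zero. Fix a real even function
$\kappa\in C_c^\infty(\R^d)$ equal to $1/|\Omega|$ near
$\overline\Omega-\overline\Omega$. The symbol atom of~\cite[Section~2.6]{AR} is
$$
\rho(\eta)=(\mathscr F\kappa)(B^{-1}\eta).
$$

\begin{proposition}[Averaging identity of~\cite{AR}]\label{prop:average}
For $v\in L^2(\Omega;\C^m)$, one has
$\mathcal K_{\rho I_m}v=\overline\gamma\,\Avg(\gamma v)$.
\end{proposition}

\begin{proof}
Put $f=\mathsf Ev$ and $g=\overline\gamma\,(\kappa*(\gamma f))$. Then
$\mathscr F(\gamma g)=(\mathscr F\kappa)\,\mathscr F(\gamma f)$, so
$\widehat Sg=\rho\,\widehat Sf$ by \eqref{eq:transform}. Thus
$\mathcal K_{\rho I_m}v=g|_\Omega$. The claim follows because
$\kappa(x-y)=1/|\Omega|$ for $x,y\in\Omega$.
\end{proof}

We always identify $\mathcal K_{\rho I_m}v$ with this smooth representative.

\subsection{Activation and architecture}

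\begin{assumption}[Activation]\label{ass:activation}
The function $\sigma\in C^\infty(\R;\R)$ has bounded derivative and is not a
polynomial.
\end{assumption}

No derivative of $\sigma$ vanishes identically, so we can fix points $t_n\in\R$
with
$$
\sigma^{(n)}(t_n)\ne0,\qquad n=1,2,\dots.
$$
On vectors, $\sigma$ acts on each real component. An \emph{activated layer} is
an affine map followed by $\sigma$. The positional vector of~\cite{AR} is
$p_S(x)=(x,\operatorname{Re}\gamma(x),\operatorname{Im}\gamma(x))$. General
MpNOs may have several hidden layers and branches, but we need only the
following case.

\begin{definition}[MpNO with one hidden layer and one branch]\label{def:mpno}
Such an operator is a composition
$\mathcal N=\mathcal Q\circ\mathcal L\circ\mathcal R$, acting on
$L^2(\Omega;\R^{d_a})$, with
\begin{align*}
\mathcal R(a)(x)&=\Phi^{\rm lift}(a(x),p_S(x))\in\R^{2m},\\
\mathcal L(v)(x)&=\sigma\bigl(Wv(x)+b(x)+\mathcal K_{\rho\Theta}v(x)\bigr)\in\R^{2m},\\
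\mathcal Q(v)(x)&=\Phi^{\rm out}(v(x),p_S(x))\in\R^{d_u}.
\end{align*}
Here $m\in\N$, $W\in\R^{2m\times2m}$, $\Theta\in\C^{m\times m}$, and $b(x)$ is an
affine function of $p_S(x)$. The network $\Phi^{\rm lift}$ is a finite
composition of activated layers, and $\Phi^{\rm out}$ is such a composition
followed by an affine map.
\end{definition}

\subsection{Auxiliary results for the universality proof}

By a \emph{neuron} we mean a function
$$
\nu(z,y)=(1+i)\,\sigma(w\cdot z+\xi\cdot y+t),
\qquad w\in\R^{d_a},\quad\xi\in\R^d,\quad t\in\R.
$$
The factor $1+i$ places the same real unit in both halves of a complex channel.
Thus any $m$ neurons form an activated layer
$\R^{d_a+d}\to\C^m=\R^{2m}$.

\begin{lemma}[Averaged neurons separate inputs]\label{lem:separation}
The functionals $c_\nu(a)=\Avg\bigl(\gamma\,\nu(a(\cdot),\cdot)\bigr)$, with $\nu$
a neuron, are continuous on $L^2(\Omega;\R^{d_a})$ and separate its points.
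\end{lemma}

\begin{proof}
They are well defined and Lipschitz because $\sigma$ is Lipschitz and $\Omega$
is bounded. Suppose that $c_\nu(a)=c_\nu(\tilde a)$ for all $\nu$. Fix a
component $j$ and put $g=\gamma\,(a_j-\tilde a_j)$. Since $\sigma'$ is bounded,
dominated convergence lets us differentiate in $w_j$ at $w=0$, which gives
$$
\int_\Omega g(y)\,\sigma'(\xi\cdot y+t)\,dy=0
\qquad\text{for all }\xi\in\R^d,\ t\in\R.
$$
As $\Omega$ is bounded, we may apply $\partial_\xi^\alpha$ under the integral.
Taking $\xi=0$ and $t=t_{|\alpha|+1}$ yields $\int_\Omega g(y)y^\alpha\,dy=0$ for
every multi-index $\alpha$. Polynomials are dense in $L^2(\Omega)$, so $g=0$.
Since $|\gamma|=1$, we conclude that $a_j=\tilde a_j$.
\end{proof}

For a nonempty set $K$, let $\mathscr B$ be the algebra of bounded maps
$f:K\to C^r(\overline\Omega;\R)$, with norm $\sup_{a\in K}\|f(a)\|_{C^r}$. We view
its elements as functions of $(a,x)$. It contains the bounded functions of $a$
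alone and the $C^r$ functions of $x$ alone. Multiplication in $\mathscr B$ is
continuous by the Leibniz rule, and $\sigma(f)\in\mathscr B$ for
$f\in\mathscr B$ by the chain rule.

\begin{lemma}[Products by finite differences]\label{lem:products}
Let $n\ge1$ and $f=(f_1,\dots,f_n)\in\mathscr B^n$. As $\lambda\downarrow0$,
\begin{equation}\label{eq:products}
\frac{1}{\lambda^n\sigma^{(n)}(t_n)}
\sum_{e\in\{0,1\}^n}(-1)^{n-e_1-\dots-e_n}\,\sigma(t_n+\lambda\,e\cdot f)
\longrightarrow f_1\cdots f_n
\qquad\text{in }\mathscr B.
\end{equation}
\end{lemma}

\begin{proof}
By the fundamental theorem of calculus in each of $n$ variables, the left side
equals $f_1\cdots f_n\,g_\lambda$, where
$$
g_\lambda=\frac1{\sigma^{(n)}(t_n)}
\int_{[0,1]^n}\sigma^{(n)}(t_n+\lambda\,\tau\cdot f)\,d\tau .
$$
For $\lambda\le1$ the argument of $\sigma^{(n)}$ stays in a fixed compact
interval. Hence $g_\lambda=1+O(\lambda)$, and by the chain rule every
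$x$-derivative of $g_\lambda$ of order between $1$ and $r$ is $O(\lambda)$. Both
bounds are uniform in $(a,x)$, so $g_\lambda\to1$ in $\mathscr B$.
\end{proof}

\section{Universal approximation by metaplectic neural operators}\label{sec:main}

The input and output spaces are those of one of the following settings:
\begin{enumerate}
\item[(i)] \emph{$C^s$ setting:}
$X=C^s(\overline\Omega;\R^{d_a})$ and $Y=C^r(\overline\Omega;\R^{d_u})$;
\item[(ii)] \emph{Sobolev setting:}
$X=H^s(\Omega;\R^{d_a})$ and $Y=H^r(\Omega;\R^{d_u})$.
\end{enumerate}
No $L^\infty$ bound is imposed in (ii). The atom $\rho$ was fixed in terms of
$(S,\Omega)$, and the number $t_1$ in terms of $\sigma$.

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy Assumption~\ref{ass:activation}, let $S$ be a free
symplectic matrix, and let $X,Y$ be as in \textup{(i)} or \textup{(ii)}. Given a
continuous map $\mathcal G:X\to Y$, a compact set $K\subset X$ and
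$\varepsilon>0$, there is an MpNO
$\mathcal N=\mathcal Q\circ\mathcal L\circ\mathcal R$ as in
Definition~\ref{def:mpno} with
$$
\sup_{a\in K}\|\mathcal G(a)-\mathcal N(a)\|_Y<\varepsilon .
$$
Its hidden layer can be taken to be
\begin{equation}\label{eq:layer}
\mathcal L(v)=\sigma\bigl(t_1\mathbf 1+\mathcal K_{\lambda\rho I_m}v\bigr)
\end{equation}
for some $m\in\N$ and $\lambda>0$. The lifting and the projection each need only
one activated layer, and of the features in $p_S(x)$ they use only $x$.
\end{theorem}

\begin{proof}
We may assume that $K$ is nonempty. Call $f\in\mathscr B^{d_u}$ \emph{accurate}
if $\sup_{a\in K}\|\mathcal G(a)-f(a)\|_Y<\varepsilon$. Since $C^r$ embeds
continuously in $Y$, the accurate elements form an open subset of
$\mathscr B^{d_u}$. We find an accurate element and perturb it into an MpNO.

\medskip\noindent
\emph{Step 1: the lifting.}
By Lemma~\ref{lem:polynomials}, the compact set $\mathcal G(K)$ is covered by
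finitely many open balls of radius $\varepsilon/2$ in $Y$ whose centers $u_j$ are
polynomial maps. Let $(\psi_j)$ be a continuous partition of unity on $K$
subordinate to the preimages of these balls. For $a\in K$,
$$
\Bigl\|\mathcal G(a)-\sum_j\psi_j(a)u_j\Bigr\|_Y
\le\sum_j\psi_j(a)\,\|\mathcal G(a)-u_j\|_Y\le\frac\varepsilon2,
$$
so $\sum_j\psi_ju_j$ is accurate. The inclusion $X\subset L^2$ is continuous and
injective. By Lemma~\ref{lem:separation} and the Stone--Weierstrass theorem,
each $\psi_j$ is therefore a uniform limit on $K$ of real polynomials in the
functionals $\operatorname{Re}c_\nu$ and $\operatorname{Im}c_\nu$. Replace each
$\psi_j$ by a sufficiently close polynomial of this kind. We obtain neurons
$\nu_1,\dots,\nu_m$ and a polynomial map $F:\R^{2m}\times\R^d\to\R^{d_u}$ such
that
$$
F(c,x)\ \text{ is accurate},
\qquad c=(c_{\nu_1},\dots,c_{\nu_m}):K\to\C^m=\R^{2m}.
$$
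Define the lifting by $\mathcal R(a)(y)=\bigl(\nu_k(a(y),y)\bigr)_{k=1}^m$, so
that $c(a)=\Avg(\gamma\,\mathcal R(a))$.

\medskip\noindent
\emph{Step 2: the hidden layer.}
With $\mathcal L$ as in \eqref{eq:layer}, Proposition~\ref{prop:average} gives
$$
h_\lambda(a):=\mathcal L(\mathcal R(a))
=\sigma\bigl(t_1\mathbf 1+\lambda\,\overline\gamma\,c(a)\bigr).
$$
Since $c$ is bounded on $K$, both $\overline\gamma c$ and $h_\lambda$ belong to
$\mathscr B^{2m}$. Lemma~\ref{lem:products} with $n=1$, applied to each real
component, shows that
$$
z_\lambda:=\frac{h_\lambda-\sigma(t_1)\mathbf 1}{\lambda\,\sigma'(t_1)}
\longrightarrow\overline\gamma\,c
\qquad\text{in }\mathscr B^{2m}\text{ as }\lambda\downarrow0 .
$$
By Lemma~\ref{lem:polynomials} there are polynomials $q_\lambda(x)$ with complex
coefficients such that $q_\lambda\to\gamma$ in $C^r$. Multiplication in
$\mathscr B$ is continuous, so $q_\lambda z_\lambda\to\gamma\overline\gamma c=c$
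and $F(q_\lambda z_\lambda,x)\to F(c,x)$. Fix $\lambda>0$ for which
$F(q_\lambda z_\lambda,x)$ is accurate. As $z_\lambda$ is an affine function of
$h_\lambda$, this element equals $\widetilde F(h_\lambda,x)$ for a polynomial map
$\widetilde F:\R^{2m}\times\R^d\to\R^{d_u}$.

\medskip\noindent
\emph{Step 3: the projection.}
Each nonconstant monomial of $\widetilde F(h_\lambda,x)$ is a product
$f_1\cdots f_n$ of components of $(h_\lambda,x)\in\mathscr B^{2m+d}$, possibly
repeated. Keeping $h_\lambda$ fixed, replace each of these finitely many products
by the finite difference in \eqref{eq:products}, with a new step size so small
that the result is still accurate. Every component of the result is a constant
plus a linear combination of terms $\sigma(\ell(h_\lambda,x))$ with $\ell$ affine.
The result is therefore $\Phi^{\rm out}(h_\lambda,x)$, where $\Phi^{\rm out}$ is
one activated layer followed by an affine map. With
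$\mathcal Q(v)(x)=\Phi^{\rm out}(v(x),x)$, this accurate element is the
restriction of $\mathcal Q\circ\mathcal L\circ\mathcal R$ to $K$.
\end{proof}

\begin{remark}[Averaging neural operators]
For the Fourier transform, $\gamma=1$ and the branch is $\Avg$, which is defined
on $L^1$. Lemma~\ref{lem:separation} holds on $L^1$, since an integrable function
on a bounded set is determined by its moments. Lemma~\ref{lem:polynomials} holds
in $W^{r,q}(\Omega)$ for $1\le q<\infty$, with the same proof. The argument above
thus also proves the two universality theorems of~\cite{LLS}, for $C^s\to C^r$
and for $W^{s,p}\to W^{r,q}$ with $1\le p,q<\infty$, the latter without its
$L^\infty$ hypothesis.
\end{remark}

\end{document}
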